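# Steering Restless Bandits Without the Kernel: The Necessity of Alignment and the Price of Anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract.** With linear steering, Yan's align and steer policy for the average-reward restless bandit reads only a target stationary point and the number of arms in each state. It needs neither the transition kernel nor the identities of the arms. We determine what policies with this little information can achieve. First, a control rule that works for every positive kernel preserving the target must align with the target, in a sense that extends Yan's. Our main result gives the minimax optimality gap of such policies, up to constants, for every number $N$ of arms and $S$ of states. Over kernels with ergodicity coefficient at most $\lambda<1$, the gap has order $1/\sqrt N$ if $\lambda<1/2$, and order $\min\{1,\sqrt{S/N}\}$ if $\lambda>1/2$. Access to either the kernel or the identities gives $O(1/\sqrt N)$, uniformly in $S$, for every $\lambda<1$.

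## I. Introduction

In the Restless Bandit (RB) problem [2], a controller activates a fixed fraction of $N$ Markovian arms at every step. Most policies for large $N$ solve a static linear program and then try to hold the population near its solution. Yan [1] does so by aligning as much of the population as possible with that solution and activating the rest at a uniform rate. Once the solution is known, this rule never consults the kernel, and it never asks which arm is which. By comparison, the ID policy [7] does without the kernel but relies on a fixed numbering of the arms, while an exactly optimal policy does without the numbering but relies on the kernel. This paper asks what is lost by giving up both.

**Contributions:**

- We characterize the controls that some positive kernel turns into a spurious equilibrium. They are exactly the controls that are not aligned with the target at any level (Theorem 1).
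- We find the minimax gap of policies that see only the counts and the target, with a phase transition at ergodicity coefficient $1/2$ (Theorem 2). Above it, a gap $\varepsilon$ requires order $S/\varepsilon^2$ arms, against $1/\varepsilon^2$ when identities are visible.
- The lower bound holds for every randomized stationary policy of this kind and has no logarithmic loss. It is matched by aligning at a different level than in [1].

**Notations:** Boldface vectors are row vectors, and $\Delta$ is the probability simplex on the $S$ arm states. Capital letters $\mathbf X,\mathbf U,\mathbf Y$ refer to the stochastic system. For a set $B$ of states, $x_B:=\sum_{s\in B}x_s$. We write $z^+:=\max\{z,0\}$. The relation $f\asymp g$ means $cg\le f\le Cg$ with positive constants depending only on $\alpha$ and $\lambda$.

## II. Problem Setup and Literature Review

### A. Model Description

There are $N$ identical arms with $S\ge2$ states and actions $\{0,1\}$. Exactly $\alpha N$ arms take action $1$ at each step, where $0<\alpha<1$ and $\alpha N$ is an integer. An arm in state $s$ taking action $a$ earns $r_{s,a}\in[0,1]$. It then moves, independently of the others, according to row $\mathbf P_{s,a}$ of a $2S\times S$ stochastic matrix $\mathbf P$, the *kernel*. The long-run average reward per arm of a policy $\pi^N$ is $V_{\pi^N}$.

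Let $\mathbf x\in\Delta$ list the fractions of arms in each state. A *control* is a vector $\mathbf u$ with $\mathbf 0\le\mathbf u\le\mathbf x$ and $\sum_su_s=\alpha$. We identify it with the state-action distribution $\mathbf y$ given by $y_{s,1}=u_s$ and $y_{s,0}=x_s-u_s$. The deterministic control problem of [1] has dynamics $\mathbf x(t+1)=\mathbf y(t)\mathbf P$.

A *control rule* assigns a control to each $\mathbf x$. Its *induced policy* rounds this control to a control with coordinates in $\frac1N\mathbb Z$, with $\mathcal L^1$ error at most $S/N$ [1, Definition 1].

### B. The Approach via Oblivious Policies

*1) Targets and kernels.* A *target* is a state-action distribution $\mathbf y^*$ with $\sum_sy^*_{s,1}=\alpha$. Its state marginal is $\mathbf x^*$. A kernel *preserves* the target if $\mathbf y^*\mathbf P=\mathbf x^*$. Following [1], a control rule is *effective* if $\sum_{t\ge0}(\mathbf y(t)-\mathbf y^*)$ converges to a continuous function of $\mathbf x(0)$.

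For $0\le\lambda<1$, let $\mathcal P_\lambda(\mathbf y^*)$ be the set of kernels that preserve the target and have ergodicity coefficient at most $\lambda$:
$$\tfrac12\|\mathbf P_{s,a}-\mathbf P_{s',a'}\|_1\le\lambda\quad\text{for all }(s,a),(s',a').$$
Such a kernel satisfies $\|\mathbf v\mathbf P\|_1\le\lambda\|\mathbf v\|_1$ whenever $\mathbf v$ sums to zero. Two copies of the $N$-armed system can be made to coalesce in one step with probability at least $(1-\lambda)^N$. Hence every stationary policy has a unique steady state, which is approached from every initial state. We put
$$\operatorname{Gap}(\pi^N,\mathbf P):=\mathbf r\cdot\mathbf y^*-V_{\pi^N}.$$
When $\mathbf y^*$ maximizes $\mathbf r\cdot\mathbf y$ among the targets preserved by $\mathbf P$, this is the usual gap to the linear programming bound.

*2) The minimax gap.* A *count policy* is a stationary, possibly randomized, policy that chooses $\mathbf U(t)$ from $\mathbf X(t)$ alone. It is *oblivious* if it is chosen knowing $N,\lambda,\mathbf y^*,\mathbf r$ but not $\mathbf P$. The quantity of interest is
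$$\Gamma_\lambda(N,S):=\sup_{\mathbf y^*,\,\mathbf r}\ \inf_{\text{count policies }\pi^N}\ \sup_{\mathbf P\in\mathcal P_\lambda(\mathbf y^*)}\operatorname{Gap}(\pi^N,\mathbf P).$$
We define $\Gamma^{\rm ID}_\lambda(N,S)$ in the same way, with the infimum over stationary policies that see the state of each numbered arm.

*3) A two-class target.* All lower bounds use one target. Exchanging the two actions if necessary, we assume $\alpha\le1/2$. Let $n:=S-1$, let the states be $0,1,\dots,n$, and put $A:=\{1,\dots,n\}$. Set
$$y^*_{s,1}=\alpha/n\quad(s\in A),\qquad y^*_{0,0}=1-\alpha.\tag{1}$$
Call these $S$ pairs *prescribed*. They earn reward $1$, and all other pairs earn $0$. Thus $\mathbf y^*$ is optimal for every kernel that preserves it. The budget forces at least $N|X_A-\alpha|$ arms off their prescribed action, so in steady state
$$\operatorname{Gap}(\pi^N,\mathbf P)\ge\mathbb E|X_A-\alpha|.\tag{2}$$

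### C. Comparison with Related Works

Index and priority policies are asymptotically optimal under a global attractor assumption [3], [4], [5]. Yan [1] and, independently, Goldsztajn and Avrachenkov [8] avoid it by aligning with the target, and obtain a gap $o(1)$ for fixed $S$. Hong, Xie, Chen and Wang obtain $O(1/\sqrt N)$ by simulating virtual arms [6] or by serving arms in a fixed order [7]. The latter policy extends to heterogeneous arms [9]. Faster rates are known under additional assumptions on the model [10], [11].

The closest negative result is an example in [6] where uniformly random tie-breaking fails. It is cited in [9] to explain the use of identities. That example concerns one rule, and alignment repairs it for large $N$. We are not aware of an earlier lower bound for all oblivious count policies.

| Policies | Information used | Gap |
|---|---|---|
| Align and steer, linear steering [1] | target, counts | $o(1)$ for fixed $S$ |
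| Follow-the-Virtual-Advice [6] | kernel, identities | $O(1/\sqrt N)$ |
| ID policy [7], [9] | target, identities | $O(1/\sqrt N)$ |
| Minimax, $\lambda<1/2$ [this work] | target, counts | $\Theta(1/\sqrt N)$ |
| Minimax, $\lambda>1/2$ [this work] | target, counts | $\Theta(\min\{1,\sqrt{S/N}\})$ |

The main new ingredient is the lower bound in the last row. Theorem 1 is an application of Blackwell's comparison theorem [12]. The upper bounds adapt familiar contraction and coupling arguments, and we prove them because we need constants that are uniform in $S$.

**Roadmap:** Theorem 1 shows that an oblivious rule has to align. Theorem 2 measures the cost of doing so from noisy counts. Its upper bounds are Lemma 1. Its lower bound combines a family of rank-two kernels, a hiding lemma (Lemma 2) and a drift argument.

## III. Alignment and the Minimax Gap

### A. The Rules That Are Effective for Every Kernel

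In this subsection $\mathbf x^*>\mathbf 0$. Put $\delta(\mathbf x):=\min_sx_s/x^*_s$ and $\bar\delta(\mathbf x):=\max_sx_s/x^*_s$. The first quantity is the maximum alignment coefficient of [1]; $1-\delta$ is the separation distance of [13].

**Definition 1** (Alignment at a Level). A control $\mathbf y$ at $\mathbf x$ is *aligned at level* $\gamma\in[\delta(\mathbf x),\bar\delta(\mathbf x)]$ if
$$\|\mathbf y-\gamma\mathbf y^*\|_1=\|\mathbf x-\gamma\mathbf x^*\|_1 .$$

The left side is never smaller than the right side. Equality means that there is no state where the two entries of $\mathbf y-\gamma\mathbf y^*$ have strictly opposite signs. At level $\delta(\mathbf x)$ the condition reads $\mathbf y\ge\delta(\mathbf x)\mathbf y^*$, which every align and steer rule satisfies.

**Theorem 1** (Alignment Is Necessary).

*(a) Let $\mathbf y$ be a control at $\mathbf x\ne\mathbf x^*$. There is a kernel with positive entries that preserves the target and satisfies $\mathbf y\mathbf P=\mathbf x$ if and only if $\mathbf y$ is aligned at no level. Hence a rule that is effective for all positive kernels preserving the target is aligned at some level at every $\mathbf x\neq\mathbf x^*$.*

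*(b) A continuous rule that is always aligned at level $\delta(\mathbf x)$, or always aligned at level $1$, is effective for all these kernels.*

*Proof.* (a) Suppose such a kernel exists and $\mathbf y$ is aligned at level $\gamma$. The vector $\mathbf v:=\mathbf y-\gamma\mathbf y^*$ is nonzero, and $\mathbf v\mathbf P=\mathbf x-\gamma\mathbf x^*$. If $\mathbf v$ has entries of both signs, positivity of $\mathbf P$ gives $\|\mathbf v\mathbf P\|_1<\|\mathbf v\|_1$, which contradicts alignment. Otherwise all entries of $\mathbf v\mathbf P$ have the same strict sign, which contradicts $\gamma\in[\delta(\mathbf x),\bar\delta(\mathbf x)]$.

For the converse we use Blackwell's theorem for two distributions [12]. Given $\mathbf x'\in\Delta$, there is a stochastic matrix $\mathbf Q$ with $\mathbf y\mathbf Q=\mathbf x'$ and $\mathbf y^*\mathbf Q=\mathbf x^*$ if and only if
$$\|\mathbf y-\gamma\mathbf y^*\|_1\ge\|\mathbf x'-\gamma\mathbf x^*\|_1\quad\text{for all }\gamma\ge0.\tag{3}$$
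Suppose $\mathbf y$ is aligned at no level. Then $\mathbf x>\mathbf 0$, since otherwise $\mathbf y$ is aligned at level $\delta(\mathbf x)=0$. For $\mathbf x'=\mathbf x$, inequality (3) is strict on the compact interval $[\delta(\mathbf x),\bar\delta(\mathbf x)]$. By continuity, for small $\varepsilon>0$ the point $\mathbf x':=\mathbf x+\varepsilon(\mathbf x-\mathbf x^*)$ lies in $\Delta$ and satisfies (3) on $[\delta(\mathbf x'),\bar\delta(\mathbf x')]$. Outside this interval the right side equals $|1-\gamma|$, so (3) holds there too. The kernel with rows $(\mathbf Q_{s,a}+\varepsilon\mathbf x^*)/(1+\varepsilon)$ has the required properties. Finally, an effective rule has no equilibrium other than $\mathbf x^*$.

(b) A positive kernel has all rows at least $\theta_0\mathbf x^*$ for some $\theta_0>0$. In the first case $1-\delta(\mathbf x(t))$ contracts by the factor $1-\theta_0$ at each step, and $\|\mathbf y-\mathbf y^*\|_1\le2(1-\delta(\mathbf x))$. In the second case $\|\mathbf y(t)-\mathbf y^*\|_1$ contracts by the same factor. The series of continuous functions therefore converges uniformly. ∎

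For example, take the target (1) with $n\ge2$ and the priority order $1>\dots>n>0$. Let $\mathbf x$ be obtained from $\mathbf x^*$ by moving a small mass $\varepsilon$ from state $0$ to state $1$. Then $y_{n,0}=\varepsilon$ and $y_{n,1}=\alpha/n-\varepsilon$. These give opposite signs at every level $\gamma\ge\delta(\mathbf x)=1-\varepsilon/(1-\alpha)$, so some positive kernel makes $\mathbf x$ an equilibrium.

### B. The Minimax Gap

To align, a rule must know which states are overfull. With finitely many arms it learns this only through noisy counts.

**Theorem 2** (The Price of Anonymity). *Fix $\alpha\in(0,1)$ and $\lambda\in[0,1)$. For all $S\ge2$ and all $N$ with $\alpha N$ an integer:*

1. *if $\lambda<1/2$, then $\Gamma_\lambda(N,S)\asymp1/\sqrt N$;*
2. *if $\lambda>1/2$, then $\Gamma_\lambda(N,S)\asymp\min\{1,\sqrt{S/N}\}$;*
3. *for every $\lambda$, $\Gamma^{\rm ID}_\lambda(N,S)\asymp1/\sqrt N$.*

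*The lower bounds hold already for the target (1) and positive kernels of rank at most two.*

### C. Three Oblivious Policies

Put $\bar\pi_s:=y^*_{s,1}/x^*_s$, with $\bar\pi_s:=\alpha$ if $x_s^*=0$. The *ideal action* of an arm in state $s$ is an independent Bernoulli$(\bar\pi_s)$ variable.

- **Level-one alignment.** Let $\mathbf w:=\min\{\mathbf x,\mathbf x^*\}$ componentwise. Put $\mathbf y=\mathbf y^*$ at $\mathbf x^*$, and elsewhere
$$u_s:=\bar\pi_sw_s+\alpha'(x_s-w_s),\qquad\alpha':=\frac{\sum_s\bar\pi_s(x^*_s-w_s)}{\sum_s(x^*_s-w_s)}.$$
The surplus mass thus uses exactly the budget of the missing mass, so the control is feasible. We use the induced policy.
- **Random correction** (the random tie-breaking of [6]). Draw the ideal actions. Then switch the minimum number of arms needed to meet the budget, chosen uniformly among those whose action is in excess.
- **The ID policy** [7]. Draw the ideal actions. Let $L$ be the least $\ell\ge0$ such that, among the arms numbered $j>\ell$, at most $\alpha N$ ideal actions equal $1$ and at most $(1-\alpha)N$ equal $0$. Arms $j>L$ take their ideal actions, and the others complete the budget.

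The first two are count policies.

**Lemma 1** (Upper Bounds). *For every target, reward and $\mathbf P\in\mathcal P_\lambda(\mathbf y^*)$:*

*(a) level-one alignment has gap at most $\frac{3}{2(1-\lambda)}\min\{1,\sqrt{S/N}\}$;*

*(b) if $\lambda<1/2$, random correction has gap at most $\frac1{2(1-2\lambda)\sqrt N}$;*

*(c) the ID policy has gap at most $C(\alpha,\lambda)/\sqrt N$.*

*Proof of (a).* The gap is at most $1$, so assume $S\le N$. In each state, the two entries of $\mathbf y-\mathbf y^*$ do not have opposite signs. After rounding, therefore, $\|\mathbf Y-\mathbf y^*\|_1\le\|\mathbf X-\mathbf x^*\|_1+2S/N$. Also $\mathbb E\|\mathbf X(t+1)-\mathbf Y(t)\mathbf P\|_1\le\sqrt{S/N}$ by [1, Lemma 1]. In steady state, $e_*:=\mathbb E\|\mathbf Y-\mathbf y^*\|_1$ thus satisfies $e_*\le\lambda e_*+3\sqrt{S/N}$. The gap is at most $e_*/2$. ∎

Parts (b) and (c) are proved in Section VI.

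### D. A Family of Rank-Two Kernels

Fix the target (1) and $\lambda>1/2$. We build kernels with a hidden set $T\subset A$. Making an arm of $T$ passive does not change its transition. Making any other arm of $A$ passive sends it to $T$ with probability about $1/2$. A surplus in $T$ then grows unless the policy can find $T$.

Set
$$\epsilon:=\min\Big\{\frac\alpha{50},\frac{\lambda-1/2}{10}\Big\},\quad\lambda_0:=\tfrac12+10\epsilon,\quad\kappa:=1-\epsilon,\quad D:=\frac{\lambda_0}{(1+\epsilon)\alpha\rho},$$
where $\rho\in(0,\epsilon]$ is chosen later. Note that $\lambda_0\le\min\{\lambda,0.6\}$ and $D\ge1/(2\rho)$.

A *pattern* is a vector $\sigma\in\{0,\kappa,1\}^A$, with level sets $A_0,A_\kappa,A_1$. It is *balanced* if
$$(1-\epsilon)\rho n\le|A_\kappa|\le(1+\epsilon)\rho n,\qquad|A_1|\le(1+\epsilon)\epsilon\rho n.$$
A pair $(\sigma,T)$ is *admissible* if $\sigma$ is balanced, $T\subseteq A_\kappa$ and $|T|\ge(1-2\epsilon)\rho n$. The states of $A_1$ serve as decoys: they fill slightly faster than those of $T$, so picking the fullest states does not reveal $T$.

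For an admissible pair define
$$d_s:=\frac{\alpha D\sigma_s-11\epsilon}{n}\quad(s\in A),\qquad d_0:=-d_A.$$
Let $q_{s,a}:=0$ if $(s,a)$ is prescribed and $s\notin T$, and $q_{s,a}:=1$ otherwise. Put $q^*:=\mathbf y^*\cdot\mathbf q=x^*_T$, so that $q^*\le\lambda_0/D$. The kernel is
$$\mathbf P_{s,a}:=\mathbf x^*+(q_{s,a}-q^*)\,\mathbf d.\tag{4}$$

Admissibility gives
$$\frac{\alpha D}n\sum_{s\in A}\sigma_s\le\lambda_0,\qquad\frac{\alpha D}n\sum_{s\in T}\sigma_s\ge\lambda_0(1-4\epsilon)\ge\lambda_0-3\epsilon.$$
Consequently
$$p:=d_T\in[\tfrac12+6\epsilon,\ 0.6],\qquad m:=d_A\in[\tfrac12-4\epsilon,\ \tfrac12-\epsilon].\tag{5}$$

We check that (4) is a positive kernel in $\mathcal P_\lambda(\mathbf y^*)$. Each row sums to one. Its entries in $A$ are at least $(\alpha-11\epsilon)/n$ if $q_{s,a}=1$, and at least $(1-\lambda_0)\alpha/n$ otherwise. Its total mass on $A$ is $\alpha+(q_{s,a}-q^*)m\in[\epsilon,1-\epsilon]$. The kernel preserves the target by the definition of $q^*$. Its ergodicity coefficient is $\sum_sd_s^+\le\lambda_0$.

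Let $\mathcal F_t$ be the history up to and including the actions at time $t$, and put $Z(t):=\mathbf Y(t)\cdot\mathbf q-q^*$. Then $\mathbb E[\mathbf X(t+1)\mid\mathcal F_t]=\mathbf x^*+Z(t)\mathbf d$, so
$$X_T(t+1)=q^*+pZ(t)+\xi,\qquad X_A(t+1)=\alpha+mZ(t)+\xi'.\tag{6}$$
Given $\mathcal F_t$, each of $\xi,\xi'$ is a centered average of $N$ independent Bernoulli variables.

At time $t+1$, at least $N(X_A-\alpha)^+$ arms of $A$ are passive. Let $\varphi$ be the proportion of the passive arms of $A$ that lie in $T$, with $\varphi:=0$ if there are none. Counting the arms with $q_{s,a}=1$ gives
$$Z(t+1)\ge pZ(t)+\xi+(1-\varphi)\,(mZ(t)+\xi')^+.\tag{7}$$
Since $p+m>1$, this recursion is expanding when $\varphi$ is small. The next lemma, proved in Section V, keeps $\varphi$ small up to the scale $\sqrt{n/N}$.

**Lemma 2** (The Set $T$ Can Be Hidden). *Let $\eta>0$. For every sufficiently small $\rho$, depending only on $\alpha,\epsilon,\eta$, there are $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $N$ be arbitrary, and put*
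$$z_0:=c_0\min\{1,\sqrt{n/N}\},\qquad z_1:=1/(D\sqrt N).$$
*For every count policy there is an admissible pair $(\sigma,T)$ such that $\mathbb E[\varphi\mid\mathcal F_t]\le\eta$ whenever $-z_1\le Z(t)\le z_0$.*

### E. Hiding Implies a Large Gap

*Proof of Theorem 2.* The upper bounds are Lemma 1.

*Step One: the floor $1/\sqrt N$.* A centered average $\xi$ of $N$ independent Bernoulli variables satisfies
$$\mathbb E\xi^2\le1/(4N),\qquad\mathbb E\xi^4\le1/N^2.\tag{8}$$
If all the parameters lie in $[\epsilon,1-\epsilon]$, then $\mathbb E\xi^2\ge\epsilon/(2N)$. Hölder's inequality $\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}(\mathbb E\xi^4)^{-1/2}$ then gives
$$\mathbb E\xi^+=\tfrac12\mathbb E|\xi|\ge c_1/\sqrt N,\qquad c_1:=\tfrac12(\epsilon/2)^{3/2}.\tag{9}$$
Take the kernel whose rows all equal $\mathbf x^*$, and apply (2) and (9) with $\alpha$ in place of $\epsilon$. Every policy has gap at least $c(\alpha)/\sqrt N$. This proves the lower bounds in parts 1 and 3, and in part 2 when $n$ is bounded.

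*Step Two: a logarithmic drift.* Now let $\lambda>1/2$, $c_2:=\epsilon c_1$ and $\eta:=(c_2/16)^2$. Choose $\rho$ small enough for Lemma 2 and for $D\ge1/c_1$. Let $n\ge n_0$, fix a count policy, and take the kernel supplied by the lemma.

For a constant $\Lambda\ge1$, put $h:=\Lambda/\sqrt N$ and
$$\Psi(z):=\begin{cases}\log(1+z/h),&z\ge0,\\ z/h,&z\le0.\end{cases}$$
This function is increasing and concave, and $\Psi'(z)=1/(h+z^+)$ is $h^{-2}$-Lipschitz. Hence
$$\mathbb E\Psi(R)\ge\Psi(\mathbb ER)-1/(2\Lambda^2)\quad\text{whenever }\operatorname{Var}R\le1/N.\tag{10}$$
Condition on $\mathcal F_t$, and write $z:=Z(t)$, $Z':=pz+\xi$ and $B:=(mz+\xi')^+$. By (8), both $Z'$ and $Z'+B$ have variance at most $1/N$. We bound the drift $\mathbb E\Psi(Z(t+1))-\Psi(z)$ in three ranges.

If $z>z_0$, use $Z(t+1)\ge Z'$, $p\ge1/2$ and (10). The drift is at least $-\log2-1/2\ge-2$.

If $z<-z_1$, the same argument with $p\le0.6$ gives a drift of at least
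$$\frac{0.4}{D\Lambda}-\frac1{2\Lambda^2}.\tag{11}$$

Finally let $-z_1\le z\le z_0$, and put $\omega:=z^++1/\sqrt N\le h+z^+$. We claim that
$$\mathbb E(Z'+B)\ge z+c_2\omega.$$
For $z\ge0$, Jensen's inequality and (9) give $\mathbb EB\ge(1-\epsilon)mz+\epsilon c_1/\sqrt N$, and (5) gives $p+(1-\epsilon)m\ge1+\epsilon$. For $z<0$, we have $pz\ge z$ and $\mathbb EB\ge c_1/\sqrt N-z_1/2\ge c_1/(2\sqrt N)$. This proves the claim, and (10) yields
$$\mathbb E\Psi(Z'+B)-\Psi(z)\ge\frac{c_2\,\omega}{2(h+z^+)}-\frac1{2\Lambda^2}.$$

By (7) and concavity, $\Psi(Z(t+1))\ge\Psi(Z'+B)-\varphi B\,\Psi'(Z')$. Since $z^+\le2((Z')^++|\xi|)$, we have
$$\Psi'(Z')\le\frac{2(1+|\xi|/h)}{h+z^+}.$$
By (8), the fourth-moment norms of $B$ and $1+|\xi|/h$ are at most $\omega$ and $2$. By Lemma 2, $\mathbb E\varphi^2\le\eta$. Hölder's inequality therefore gives
$$\mathbb E[\varphi B\,\Psi'(Z')]\le\frac{4\sqrt\eta\,\omega}{h+z^+}=\frac{c_2\,\omega}{4(h+z^+)}.$$
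As $\omega/(h+z^+)\ge1/\Lambda$, the drift in this range is at least
$$\frac{c_2}{4\Lambda}-\frac1{2\Lambda^2}.\tag{12}$$

*Step Three: the steady state.* Choose $\Lambda$ so large that (11) and (12) are both at least some $c_3>0$. These constants depend only on $\alpha$ and $\lambda$. In steady state the mean drift is zero, so $\mathbb P(Z>z_0)\ge c_3/(c_3+2)$. By (2), (6) and conditional Jensen,
$$\operatorname{Gap}(\pi^N,\mathbf P)\ge m\,\mathbb E|Z|\ge\frac{0.4\,c_3c_0}{c_3+2}\min\{1,\sqrt{n/N}\}.$$
Since $n\ge S/2$, part 2 follows. ∎

### F. Discussion on the Information Assumption

Neither restriction is costly alone. By Lemma 1(c), the optimal $N$-armed reward is at least $\mathbf r\cdot\mathbf y^*-C/\sqrt N$, and a count policy that knows $\mathbf P$ attains this optimum. It also follows that the lower bound in part 2 holds for the gap to the true optimum, once $N$ and $S$ exceed a constant. Rules that extract more than $\mathbf y^*$ from the kernel, such as Whittle's index or model predictive steering, are not oblivious, and the lower bound does not apply to them.

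The level of alignment matters. Take the target (1) and the kernel with all rows $\mathbf x^*$, and let $S\to\infty$ with $N/S\to\infty$ and $N/(S\log S)\to0$. By the coupon collector's theorem, some state is empty with probability tending to one, and then $\delta(\mathbf X)=0$. The linear-steering policy of [1] thus reduces to uniform activation, and its gap tends to $2\alpha(1-\alpha)$. The gap of level-one alignment tends to zero.

## IV. Extension and Conclusion

### A. On the Generalization to Controllers with Memory

Suppose an oblivious count policy also carries one of $M$ internal states, updated from the counts and controls. For $\lambda>1/2$, its worst-case gap on the target (1) is still at least $c\min\{1,\sqrt{S/N}/M\}$.

To see this, note that the internal state carried into time $t+1$ is $\mathcal F_t$-measurable. In Step Four of Section V, take the union bound over the $MK$ pairs of an internal state and a grid point. Lemma 2 then holds with $z_0=c_0\min\{1,\sqrt{n/N}/M\}$ when $n\ge n_0M^2$. The drift argument applies to time averages, because $\Psi(Z)$ is bounded. When $n<n_0M^2$, the floor $c/\sqrt N$ suffices.

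### B. Conclusion

A rule that knows only its target has to align with it. When the ergodicity coefficient can exceed $1/2$, doing so from counts costs a factor $\sqrt{\min\{S,N\}}$ in the gap. Two questions are left open.

*1) The Critical Coefficient.* At $\lambda=1/2$ we know only that the minimax gap lies between the two rates of Theorem 2.

*2) A Full Classification of Rules.* Theorem 1(a) decides when spurious equilibria exist. We have not determined which rules remain effective when their level of alignment varies arbitrarily with $\mathbf x$.

## References

[1] C. Yan. An optimal-control approach to infinite-horizon restless bandits: Achieving asymptotic optimality with minimal assumptions. arXiv:2403.11913, 2024.

[2] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A, 1988.

[3] R. Weber and G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.* 27, 1990.

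[4] I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Ann. Appl. Probab.* 26, 2016.

[5] N. Gast, B. Gaujal and C. Yan. LP-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067.

[6] Y. Hong, Q. Xie, Y. Chen and W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. arXiv:2306.00196.

[7] Y. Hong, Q. Xie, Y. Chen and W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689.

[8] D. Goldsztajn and K. Avrachenkov. Asymptotically optimal policies for weakly coupled Markov decision processes. arXiv:2406.04751.

[9] X. Zhang, Y. Hong and W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072.

[10] Y. Hong, Q. Xie, Y. Chen and W. Wang. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.

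[11] Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

[12] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 1953.

[13] D. Aldous and P. Diaconis. Strong uniform times and finite random walks. *Adv. Appl. Math.* 8, 1987.

[14] L. Dümbgen, R. Samworth and J. Wellner. Bounding distributional errors via density ratios. *Bernoulli* 27, 2021.

[15] A. Barbour, L. Holst and S. Janson. *Poisson Approximation*. Oxford University Press, 1992.

[16] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 2007.

## V. Proof of the Hiding Lemma

A policy can read $Z$ approximately from the counts and try a different guess at each of its values. A purely random $T$ would be hit by some of these guesses. We therefore choose $\sigma$ at random, and then delete from $A_\kappa$ the few states that the policy selects often. This is possible because, given $Z$, the mean counts depend on $\sigma$ but not on $T$.

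For $\mathbf k\in\mathbb N^A$, let $f_s(\mathbf k)$ be the expected proportion of the passive arms of $A$ that lie in $s$ when the counts on $A$ are $\mathbf k$. The proportion is zero if there are no such arms, and we set $f_s(\mathbf k):=0$ if $k_A>N$. These functions depend only on the policy, and $\sum_sf_s\le1$. The quantity to bound is the conditional mean of $f_T=\sum_{s\in T}f_s$.

For $j\in\{0,\kappa,1\}$ put
$$\mu_j(z):=\frac Nn\big(\alpha+z(\alpha Dj-11\epsilon)\big).$$
Let $\mathbb Q_{\sigma,z}$ be the law of independent Poisson counts with means $\mu_{\sigma_s}(z)$, and write $\mathbb Q_{\sigma,z}(F)$ for the mean of $F$. For $0\le z\le1$ we have $\mu_j(z)\ge\alpha N/(2n)$ and $\mu_0(z)\le\alpha N/n$. We take $c_0\le\epsilon/(4D)$.

*Step One: reduction to finitely many Poisson laws.* We use a density-ratio bound of the type studied in [14]. The standard estimates $\mathrm{Poi}_\mu(k)\le(2e\mu)^{-1/2}$ (see [15]) and $\mathrm{Poi}_M(M)\ge1/(e\sqrt M)$ give, for $M\ge1$ and $\chi\le1-\epsilon$,
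$$\mathrm{Bin}_{M,\chi}(k)=\frac{\mathrm{Poi}_{M\chi}(k)\,\mathrm{Poi}_{M(1-\chi)}(M-k)}{\mathrm{Poi}_M(M)}\le\sqrt{\frac e{2\epsilon}}\ \mathrm{Poi}_{M\chi}(k).$$
Given $\mathcal F_t$, the arms form two independent groups, one for each distinct row of (4). Apply the bound to the number of arms of each group that land in $A$. Given that number, the allocation within $A$ is the same multinomial as in the Poisson model. Convolving the two groups shows that the conditional law of the counts on $A$ is at most $(2/\epsilon)\,\mathbb Q_{\sigma,Z(t)}$.

Let $\mathcal Z:=\{0,z_1,2z_1,\dots\}\cap[0,z_0]$. Its size satisfies $K\le c_0D\sqrt n+1$. Every $z'\in[-z_1,z_0]$ is within $z_1$ of some $z\in\mathcal Z$. The second moment under $\mathbb Q_{\sigma,z}$ of the likelihood ratio is then
$$\exp\sum_{s\in A}\frac{(\mu_{\sigma_s}(z')-\mu_{\sigma_s}(z))^2}{\mu_{\sigma_s}(z)}\le\exp(2\alpha ND^2z_1^2)\le e.$$
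By Cauchy–Schwarz, whenever $-z_1\le Z(t)\le z_0$,
$$\mathbb E[\varphi\mid\mathcal F_t]\le\frac2\epsilon\max_{z\in\mathcal Z}\sqrt{e\,\mathbb Q_{\sigma,z}(f_T)}.\tag{13}$$

*Step Two: the decoys.* Draw the $\sigma_s$ independently, with probabilities $\rho_\kappa:=\rho$, $\rho_1:=\epsilon\rho$ and $\rho_0:=1-\rho-\epsilon\rho\ge1/2$. Fix $z\in\mathcal Z$, and let $W_j$ be the Poisson law with mean $\mu_j=\mu_j(z)$.

Write $\mu_1=(1+v)\mu_0$, so that $\mu_\kappa=(1+\kappa v)\mu_0$. Then $0\le v\le2Dz$. By the choice of $c_0$, we have $v\le\epsilon/2$ and $v^2\mu_0\le1$.

Define $b$ by $(1+v)^b=1+\kappa v$, with $b:=\kappa$ if $v=0$. From $\log(1+v)\ge v/(1+v)$ we get $b\le\kappa(1+v)\le\kappa+v\le1-\epsilon/2$. For every $k$,
$$W_\kappa(k)=e^{(b-\kappa)v\mu_0}\,W_0(k)^{1-b}W_1(k)^b\le e\,W_0(k)^{1-b}W_1(k)^b.$$
The weighted arithmetic-geometric mean inequality now gives
$$\rho W_\kappa\le\theta\,(\rho_0W_0+\rho_1W_1),\qquad\theta:=\frac{2e}\epsilon\rho^{\epsilon/2}.\tag{14}$$
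We take $\rho$ so small that $\theta\le1$ and $(2/\epsilon)\sqrt{2e\theta}\le\eta$. We also record that, for $j\in\{0,1\}$,
$$\operatorname{Var}_{W_j}(W_\kappa/W_j)=e^{(\mu_\kappa-\mu_j)^2/\mu_j}-1\le2.\tag{15}$$

*Step Three: concentration.* Keep $z$ fixed. Put $w_s(\sigma):=\mathbb Q_{\sigma,z}(f_s)$, and for $\tau\in(0,1]$ let
$$\Phi(\sigma):=\sum_{s\in A_\kappa}\min\{w_s(\sigma),\tau\}\le1.$$
We claim that
$$\mathbb P(\Phi>2\theta)\le\frac{76\,\tau}{\epsilon\,\theta^4}.\tag{16}$$
The proof changes one coordinate at a time, in the spirit of Stein's method for concentration [16]. Let $\sigma^{s,j}$ be $\sigma$ with coordinate $s$ set to $j$. Put $g:=(\Phi-\theta)^+$ and $\ell_s(\sigma):=\min\{\theta w_s(\sigma),\tau/\epsilon\}$, so that $\sum_s\ell_s\le\theta$.

Applying (14) in coordinate $s$ gives $\rho\,w_s(\sigma^{s,\kappa})\le\theta\sum_{j\in\{0,1\}}\rho_jw_s(\sigma^{s,j})$. Since $\rho/\rho_j\le1/\epsilon$, it follows that
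$$\rho\min\{w_s(\sigma^{s,\kappa}),\tau\}\le\sum_{j\in\{0,1\}}\rho_j\,\ell_s(\sigma^{s,j}).$$
Multiply by $g(\sigma^{s,\kappa})^3$, which does not depend on $\sigma_s$. Taking expectations and summing over $s$ gives
$$\mathbb E[\Phi g^3]\le\mathbb E\sum_{s\notin A_\kappa}\ell_s(\sigma)\,g(\sigma^{s,\kappa})^3.\tag{17}$$

Now fix $\sigma$. Let $H:=\{s\in A_\kappa:w_s(\sigma)\le\tau\}$, so that $\Phi(\sigma)=\mathbb Q_{\sigma,z}(f_H)+\tau|A_\kappa\setminus H|$. For $s\notin A_\kappa$,
$$\Phi(\sigma^{s,\kappa})\le\mathbb Q_{\sigma^{s,\kappa},z}(f_H)+\tau|A_\kappa\setminus H|+\tau=\Phi(\sigma)+I_s+\tau,$$
where
$$I_s:=\mathbb Q_{\sigma,z}\Big(f_H\cdot\Big(\frac{W_\kappa(k_s)}{W_{\sigma_s}(k_s)}-1\Big)\Big).$$
The factors in the inner parentheses are independent and centered under $\mathbb Q_{\sigma,z}$. By (15) and Bessel's inequality, $\sum_sI_s^2\le2\operatorname{Var}f_H\le1$.

Put $J_s:=\tau+|I_s|\le2$ and $\tau':=4\tau/\epsilon$. Then $\sum_s\ell_sJ_s^2\le\tau'$, and $\sum_s\ell_sJ_s\le\sqrt{\tau'}$ by Cauchy–Schwarz. Since $g\le1$,
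$$g(\sigma^{s,\kappa})^3\le(g+J_s)^3\le g^3+3g^2J_s+5J_s^2.$$
Substitute this in (17) and use $(\Phi-\theta)g^3=g^4$:
$$\mathbb Eg^4\le3\sqrt{\tau'}\,\mathbb Eg^2+5\tau'\le\tfrac12\mathbb Eg^4+\tfrac{19}2\tau'.$$
Thus $\mathbb Eg^4\le19\tau'$, and Markov's inequality proves (16).

*Step Four: choosing $\sigma$ and $T$.* Take $\tau:=\epsilon\theta^4/(152K)$. By (16), with probability at least $1/2$ we have $\Phi\le2\theta$ at every $z\in\mathcal Z$. For $n$ large, the pattern is balanced with probability more than $1/2$. Fix a pattern with both properties.

Let $T$ be the set of $s\in A_\kappa$ such that $w_s(\sigma)\le\tau$ at every $z\in\mathcal Z$. Each grid point excludes at most $1/\tau$ states, so
$$|A_\kappa\setminus T|\le\frac K\tau\le\frac{152\,(c_0D\sqrt n+1)^2}{\epsilon\theta^4}\le\epsilon\rho n,$$
provided $c_0$ is small enough and $n_0$ is large enough. Hence $(\sigma,T)$ is admissible. At every grid point, $\mathbb Q_{\sigma,z}(f_T)\le\Phi\le2\theta$. The lemma follows from (13). ∎

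## VI. Proof of Lemma 1(b) and (c)

We compare the real arms with independent virtual arms that start from $\mathbf x^*$ and always take their ideal actions. This device is from [6]; here it is used only in the analysis. Every virtual state-action pair has law $\mathbf y^*$.

Start each real arm in the state of its virtual arm, and give the two the same ideal action whenever their states agree. At each step, toss for each arm an independent coin with failure probability $\lambda$. Any two rows of $\mathbf P$ overlap in mass at least $1-\lambda$. We can therefore couple the transitions so that the next states agree if the coin succeeds, and also if the current state-action pairs agree. Let $e_t$ be the expected fraction of arms whose real and virtual pairs differ at time $t$. The gap is at most $\sup_te_t$.

*Proof of (b).* The expected fraction of differing states at time $t+1$ is at most $\lambda e_t$. The number of switched arms is at most the number of differing states, plus the deviation of the number of active virtual arms from $\alpha N$. That deviation has mean at most $\sqrt N/2$. Hence $e_0\le1/(2\sqrt N)$ and
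$$e_{t+1}\le2\lambda e_t+\frac1{2\sqrt N},$$
which gives (b). ∎

*Proof of (c).* Put $\beta:=\min\{\alpha,1-\alpha\}$ and $\nu:=2/(\beta(1-\lambda))$. In this proof $\|\cdot\|_\nu$ is the $\nu$-th moment norm, and $L_t$ is the value of $L$ at time $t$.

Let $\zeta_{t,0}$ be the largest deviation from its mean, over all intervals of arm numbers, of the number of active virtual arms in the interval at time $t$. For $1\le k\le t$, define $\zeta_{t,k}$ in the same way for the number of arms whose last $k$ coins all failed. The Doob and Marcinkiewicz–Zygmund inequalities give $\|\zeta_{t,k}\|_\nu\le C_\nu\sqrt N\,\lambda^{k/\nu}$. Thus
$$\Xi_t:=\frac1{1-\lambda}+\sum_{k=0}^t\zeta_{t,k}\quad\text{satisfies}\quad\|\Xi_t\|_\nu\le C\sqrt N,$$
with $C$ depending only on $\alpha$ and $\lambda$.

If the two states of arm $j$ differ at time $t$, then for some $1\le k\le t$ we have $j\le L_{t-k}$ and the last $k$ coins of that arm failed. The number of such arms with $j>\ell$ is therefore at most
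$$\sum_{k=1}^t\big(\lambda^k(L_{t-k}-\ell)^++\zeta_{t,k}\big).\tag{18}$$
If $L_t\ge1$, the arms $j>\ell:=L_t-1$ exceed one of the two limits in the definition of the policy. Their virtual actions leave a slack of at least $\beta\ell-\zeta_{t,0}$ in both limits, so (18) exceeds this slack. It follows that
$$\beta L_t\le\Xi_t+\sum_{k=1}^t\lambda^k(L_{t-k}-L_t)^+,$$
and this also holds when $L_t=0$.

Multiply by $L_t^{\nu-1}$ and use $x^{\nu-1}(y-x)^+\le y^\nu/\nu$ for $x,y\ge0$. With $\bar L:=\sup_t\|L_t\|_\nu\le N$, Hölder's inequality gives
$$\beta\bar L^\nu\le C\sqrt N\,\bar L^{\nu-1}+\frac{\bar L^\nu}{\nu(1-\lambda)}=C\sqrt N\,\bar L^{\nu-1}+\frac\beta2\bar L^\nu.$$
Hence $\bar L\le2C\sqrt N/\beta$. The number of differing pairs at time $t$ is at most $L_t$ plus (18) with $\ell=0$. Therefore $Ne_t\le\bar L/(1-\lambda)+C\sqrt N$, which proves (c). ∎
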